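# The finest grid on which mutual information can be estimated when the marginals are bounded: lower bounds and a matching estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence index MIDI of Jain and Murthy estimates normalized mutual information from $n$ points, using a grid with many columns and only $\log_{10}n$ rows. We determine how far such a grid can be refined, whatever estimate is used. Consider a fixed grid with $k$ columns and $m\le k$ rows, whose marginal probabilities are at most a constant times uniform. We find the minimax error of estimating mutual information, up to a constant factor, for all $n,k,m\ge2$. The lower bound holds even when both marginals are known to be exactly uniform.

The familiar sample size $km/\log k$ is correct when $m$ is at least of order $\log^2k$. When $m=o(\log^2k)$, uniformly consistent estimation is possible if and only if $n\ge k^{1-o(1/\sqrt m)}\log k$. With $\log_{10}n$ rows, the formula used in MIDI estimates the normalized measure consistently up to $n/(\log n)^{1-o(1)}$ columns. The best estimate reaches $n\exp((\log n)^{1/2+o(1)})$ columns, and no estimate goes further. The lower bounds come from a stick-breaking construction, which also gives the order of the best polynomial approximation of entropy on a simplex.

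## 1 Introduction

A rapidly varying relationship between two variables becomes visible in a histogram only when the columns are narrow. Narrow columns contain few points, and the mutual information computed from them is then unreliable. Every histogram based measure of dependence has to balance these two effects.

Jain and Murthy (2014) balance them by treating the two axes very differently. They use $\log_{10}n$ rows, and columns of width $n^{\alpha}$ times the largest gap between the $x$ values, where $0<\alpha<1$. For a uniform marginal this gives about $n^{1-\alpha}/\log n$ columns. Their index MIDI substitutes the cell frequencies into the measure
$$KM1=\frac{I(X,Y)}{\min(H(X),H(Y))}$$
of Kvålseth (1987), and takes the larger value over the two orientations of the grid. Their analysis concerns the consistency of the histogram, and they leave open whether their bin length is the best one.

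We ask how many columns any method could use while still estimating the measure on the grid. The small number of rows matters here. It places the grid in a range that the known optimal rates do not describe.

### 1.1 The bounds obtained

Let the grid be fixed, with $k$ columns and $m$ rows, where $2\le m\le k$ and $n\ge2$. Put
$$\ell=\log(nk),\qquad \Lambda=\log\Big(e+\frac{k\ell}{n}\Big),\qquad r=\frac{\ell}{\Lambda},\qquad M=r^2\max\Big(1,\frac{n}{k\ell}\Big).\tag{1}$$
Suppose the marginal probabilities are at most a constant times uniform. We show that the minimax root mean square error for mutual information has order
$$\log\Big(1+\frac mM\Big)+\frac{\log m}{\sqrt n}.\tag{2}$$
Thus $M$ is the number of rows that $n$ points can resolve. When $n\ge k\ell$, it has order $n\ell/k$. When $n\le k\ell$, it equals $r^2$, and $r$ can be thought of as the number of points in the fullest column.

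Two cases have exact limits.

- For uniform marginals, fixed $m$ and $L$, and $k^{1-1/L}\ll n\ll k^{1-1/(L+1)}$, the error tends to the distance from entropy to the polynomials of degree $L$ on the simplex.
- For bounded marginals, $\log_{10}n$ rows and $n\exp((\log n)^b)$ columns, with $0<b\le1$, the minimax error for $KM1$ tends to $\max(0,b-\frac12)$.

Section 2 reviews earlier work and fixes notation. Section 3.1 treats polynomial approximation, and section 3.2 proves the lower bound. Sections 3.3 and 3.4 give the matching estimate. Section 4 applies these results to particular grids, and section 5 concludes. Results quoted from other authors are collected in the appendix.

## 2 Literature survey and definitions

### 2.1 Existing methods and bounds

Paninski (2003) analysed the plug-in estimate of entropy and connected its improvement with polynomial approximation. Raskhodnikova et al. (2009) obtained nearly linear lower bounds by matching moments. Valiant and Valiant (2011) showed that order $S/\log S$ observations are necessary and sufficient on $S$ symbols. Wu and Yang (2016) and Jiao et al. (2015) found the minimax error, which has order $S/(n\log S)+\log S/\sqrt n$ when $n\gtrsim S/\log S$. Jiao et al. also give the sample size $S^2/\log S$ for the mutual information of an unrestricted $S\times S$ table. These lower bounds do not hold the marginals fixed.

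For uniform marginals, mutual information is the Kullback–Leibler divergence from the uniform table, and the likelihood ratio is at most $m$. The closest results are therefore those of Bu et al. (2018) and Han et al. (2016), on estimating divergence under a bounded likelihood ratio. Both assume that the bound on the ratio is at least of order $\log^2S$. Bu et al. raise the possibility of removing this condition. The grid of MIDI violates it. We find the rate without the condition when the reference distribution is uniform and known, and the rate is different.

Hernández and Samengo (2019) proposed a Bayesian estimate for tables with one large and one small alphabet, based on coincidences in the large one. For a binary variable and a sparsely sampled feature, Hernández (2026) studies limits on estimating the information and uses intervals determined by moments. Our Theorem 3 also rests on the principle that sparse columns reveal only low moments.

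Several tools below are borrowed. The duality between approximation and moment matching was used for lower bounds by Lepski et al. (1999). The reweighting in Lemma 2 is from Wu and Yang. The division into light and heavy cells follows Wu and Yang and Jiao et al., and the correction on heavy cells is of the type studied by Grassberger (2003). Bun et al. (2018) proved a lower bound related to our Theorem 1, of square root order up to logarithmic factors, for entropy in the quantum query model.

Stick-breaking is classical (Connor and Mosimann 1969). Its role here is to match moments while keeping each column sum exact. A separate correction then makes the row sums exact.

### 2.2 Definitions

Logarithms are natural, and $\phi(x)=x\log(1/x)$ with $\phi(0)=0$. The entropy of a probability vector is $H(p)=\sum_x\phi(p_x)$. A table $P$ is the joint law of a column $X\in\{1,\dots,k\}$ and a row $Y\in\{1,\dots,m\}$. Its mutual information is $I(P)=H(X)+H(Y)-H(X,Y)$.

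For $B\ge1$, let $\mathcal P_B$ consist of the tables with all column sums at most $B/k$ and all row sums at most $B/m$. In particular, $\mathcal P_1$ consists of the tables with uniform marginals. Define
$$R_B=R_B(n,k,m)=\inf_{\hat I}\sup_{P\in\mathcal P_B}\big(\mathbb E(\hat I-I(P))^2\big)^{1/2},$$
where $\hat I$ is any, possibly randomized, function of $n$ independent observations.

This model covers continuous data. A distribution on $[0,1]^2$ with marginal densities at most $B$ gives a table in $\mathcal P_B$ on the grid of equal cells. Conversely, every such table comes from a density that is constant on cells. For that density, positions inside the cells carry no information. Hence access to the unbinned points does not change $R_B$.

Let $\Sigma_m$ be the simplex of probability vectors of length $m$, and put
$$E_L(m)=\min_{\deg S\le L}\ \max_{q\in\Sigma_m}|H(q)-S(q)|,$$
where $S$ is a polynomial in $m$ variables and the degree is total degree.

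The letters $c,C$ denote positive absolute constants, and $C_B$ depends only on $B$. Their values may change between occurrences. From (1),
$$\tfrac12\le r\le\ell,\qquad\text{and}\qquad r\le3\ \text{ if }k>n^2.\tag{3}$$
Indeed, $e\le e+k\ell/n\le(nk)^2$, and $k>n^2$ gives $\Lambda\ge\log(k/n)\ge\ell/3$.

## 3 The minimax error: lower bound and matching estimate

### 3.1 Approximating entropy on a simplex

Let $g(z)=z$ for $0\le z\le1$ and $g(z)=1+\log z$ for $z\ge1$. This function is increasing and concave, and $g(z)\le2\log(1+z)$.

**Lemma 1.** *For every integer $L\ge1$ there is a polynomial $Q(x)=\sum_{j<L}a_jx^j$ such that $\sum|a_j|\le6^L$ and, for $0<x\le1$,*
$$0\le\log(1/x)-Q(x)\le g\big(1/(L^2x)\big),\qquad |Q'(x)|\le2L^2.$$

*Proof.* Let $T_L$ be the Chebyshev polynomial, and put
$$F(t)=\frac{1-T_L(1-2t)}{2L^2t},\qquad Q(x)=\int_x^1\frac{1-F(t)}{t}\,dt.$$
We have $F(\sin^2\theta)=\sin^2(L\theta)/(L\sin\theta)^2$. Hence $F(0)=1$, and $0\le F(t)\le\min(1,1/(L^2t))$ on $(0,1]$. So $Q$ is a polynomial of degree at most $L-1$.

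Since $\log(1/x)-Q(x)=\int_x^1F(t)\,dt/t$, integration gives the first bound. Markov's inequality (A2) gives $|F'|\le2L^2$, and hence $|Q'|\le2L^2$.

The coefficients of $T_L(1-2t)$ alternate in sign, so their absolute values sum to $T_L(3)\le6^L$. The corresponding sum for $F$ is at most half of this. The sum for $Q$ is at most twice that for $F$. ∎

For $0<\beta\le1$ put $h_\beta(x)=\phi(x)+\phi(1-\beta x)/\beta$. Thus $h_1$ is the binary entropy. Let
$$\lambda(A)=\log A-\log\log A-19,\qquad A_0=e^{50}.$$
Then $\lambda(A)\ge\frac12\log A$ for $A\ge A_0$.

**Lemma 2.** *Let $L\ge1$, $A\ge A_0$ and $a=1/(AL^2)$. There are laws $\nu_0,\nu_1$ on $[0,1]$, both of mean $a$ and with equal moments up to order $L$, such that*
$$\int h_\beta\,d(\nu_1-\nu_0)\ge a\lambda(A)\qquad(0<\beta\le1).$$

*Proof.* On $[a,1]$, the function $f(x)=\log(1/x)-Q(x)$ lies between $0$ and $1+\log A$. Let $S$ be its best approximation of degree at most $L-1$ on this interval, with error $\mathcal E$. Then $|S|\le2(1+\log A)$, and (A2) gives $|S'|\le8L^2(1+\log A)$.

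Take $a'=1/(L^2\log A)\in[a,1]$. The derivative bounds give $|S(a)-S(a')|\le16$ and $|Q(a)-Q(a')|\le2$. Therefore
$$2\mathcal E\ge\log(a'/a)-18=\lambda(A)+1.$$
By (A1), there are laws $\sigma_0,\sigma_1$ on $[a,1]$ with equal moments up to order $L-1$ and with $\int\log(1/x)\,d(\sigma_1-\sigma_0)=2\mathcal E$.

Let $\nu_t$ equal $(a/x)\sigma_t(dx)$ on $[a,1]$, with the remaining mass at $0$. These laws have the required moments. Finally,
$$\frac{h_\beta(x)}x-\log\frac1x=\frac{\phi(1-\beta x)}{\beta x}\in[0,1],$$
so $\int h_\beta\,d(\nu_1-\nu_0)\ge a(2\mathcal E-1)$. ∎

Independent draws from these laws need not sum to one, and dividing by their sum would spoil the equality of moments. We use the draws as successive fractions of the remaining mass. For $W\in[0,1]^{s-1}$ define $q(W)\in\Sigma_s$ by
$$q_j=W_j\prod_{i<j}(1-W_i)\quad(j<s),\qquad q_s=\prod_{i<s}(1-W_i).\tag{4}$$
This vector is affine in each $W_j$ separately.

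**Lemma 3.** *Let $s\ge2$ and $L\ge1$. There are laws $\nu_0,\nu_1$ on $[0,1]$, with equal moments up to order $L$, such that*
$$G:=\mathbb E_1H(q(W))-\mathbb E_0H(q(W))\ge c\log(1+s/L^2).$$
*Here the $W_j$ are independent with law $\nu_t$ under $\mathbb E_t$. Moreover, $G\ge(1-o(1))\log(s/L^2)$ as $s/L^2\to\infty$.*

*Proof.* The chain rule for entropy gives
$$H(q(W))=\sum_{j<s}h_1(W_j)\prod_{i<j}(1-W_i).$$
Put $z=s/L^2$. With the laws of Lemma 2,
$$G\ge\big(1-(1-a)^{s-1}\big)\lambda(A)\ge\big(1-e^{-z/(2A)}\big)\lambda(A).$$
Choose $A=\max(A_0,z/\log(e+z))$. As $z\to\infty$, the right side is asymptotic to $\log z$. On any bounded range of $z$ it is at least a positive constant times $z$. ∎

These lemmas give the following theorem.

**Theorem 1.** *For all $m\ge2$ and $L\ge1$,*
$$c\log(1+m/L^2)\le E_L(m)\le\log(1+m/L^2).$$
*As $m/L^2\to\infty$, we have $E_L(m)=(\frac12+o(1))\log(m/L^2)$.*

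*Proof.* A polynomial of degree at most $L$ in $q(W)$ has degree at most $L$ in each $W_j$. It therefore has the same mean under the two laws of Lemma 3 with $s=m$. This gives $2E_L(m)\ge G$.

By Lemma 1 and Jensen's inequality,
$$0\le H(q)-\sum_jq_jQ(q_j)\le\sum_{q_j>0}q_j\,g\big(1/(L^2q_j)\big)\le g(m/L^2).$$
Adding the constant $g(m/L^2)/2$ to the polynomial gives $2E_L(m)\le g(m/L^2)$. ∎

### 3.2 Tables with uniform marginals that cannot be told apart

**Lemma 4.**

*(a) Take two priors on $\mathcal P_1$, and let $\delta$ be the total variation distance between the resulting laws of the sample. For real $v_0,v_1$ put $D=|v_1-v_0|$ and $\epsilon_t=\mathbb E_t\min(|I(P)-v_t|,D)$. Then*
$$2R_1\ge D(1-\delta)-\epsilon_0-\epsilon_1.$$

*(b) Suppose $P_\theta=(1-w)P'+wP''_\theta$, where the table $P'$ is fixed and the table $P''_\theta$ is affine in a vector $\theta$. If two priors on $\theta$ have equal mixed moments up to degree $L$, the distance between the laws of the sample is at most*
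$$\binom n{L+1}w^{L+1}\le\Big(\frac{enw}{L+1}\Big)^{L+1}.$$
*In particular, this holds for $P_\theta=(1-\theta)P_0+\theta P_1$, $0\le\theta\le1$, with $w$ the total variation distance between $P_0$ and $P_1$.*

*Proof.* (a) The function $d(x,y)=\min(|x-y|,D)$ satisfies the triangle inequality. Hence $\mathbb E_0d(\hat I,v_0)+\mathbb E_1d(\hat I,v_1)\ge D(1-\delta)$. Also $\mathbb E_td(\hat I,v_t)\le\mathbb E_t|\hat I-I(P)|+\epsilon_t$.

(b) Condition on which observations come from $P''_\theta$. If there are at most $L$ of them, the probability of each sample is a polynomial of degree at most $L$ in $\theta$. The two conditional laws then agree. The displayed quantity bounds the probability that there are more than $L$. For the last statement, take $(1-w)P'=\min(P_0,P_1)$. ∎

**Lemma 5.** $R_1\ge c\log m/\sqrt n$.

*Proof.* Let $P^*\in\mathcal P_1$ be the law of $(\lceil kU\rceil,\lceil mU\rceil)$, with $U$ uniform on $(0,1)$. At most $m-1$ columns meet two rows, and the others meet one. Hence $H(Y|X)\le(1-1/m)\log2\le\frac12\log m$, and $I(P^*)\ge\frac12\log m$.

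Let $P_t$ be the mixture of $P^*$, with weight $t$, and the uniform table. The function $I(P_t)$ is convex in $t$ and vanishes at $0$. At $t_0=0.98$,
$$I(P_{t_0})\ge t_0I(P^*)-h_1(t_0)\ge\tfrac14\log m.$$
For $t_1=t_0+1/(100\sqrt n)$, convexity gives $I(P_{t_1})-I(P_{t_0})\ge\log m/(400\sqrt n)$.

The divergence between the two sample laws is at most that between their mixture labels. This is at most $n(t_1-t_0)^2/(t_0(1-t_0))<0.01$. Pinsker's inequality and Lemma 4(a) finish the proof. ∎

**Lemma 6.** $R_1\ge c\log(1+m/M)$.

*Proof.* If $\ell$ is bounded by an absolute constant, so are $n$ and $k$, and Lemma 5 suffices. If $k<\ell^{10}$, then $n>e^\ell/\ell^{10}$ and $m/M\le4\ell^{21}/n\le C/\sqrt n$, so Lemma 5 again suffices. We therefore assume that $\ell$ is large and $k\ge\ell^{10}$.

Put
$$u=\frac1{km},\qquad \omega=\min\Big(\frac1k,\frac\ell n\Big),\qquad L=\lceil22r\rceil\le24r.$$
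Then $m/M=km\omega/r^2$. Also $n\omega\le4\ell e^{-\Lambda}$, so $2en\omega/L\le\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$. It follows that
$$\Big(\frac{2en\omega}{L+1}\Big)^{L+1}\le e^{-11\ell}.\tag{5}$$

In both cases below, the table is built from at most $km\le e^{2\ell}$ independent variables $W$. Under prior $t$ they all have law $\nu_t$. We bound $\delta$ by changing their laws one at a time, conditioning at each step on all other random choices.

*Case 1: $km\omega<2$.* Choose $J=\lfloor k/2\rfloor\lfloor m/2\rfloor\ge km/9$ disjoint $2\times2$ subtables of the uniform table. Replace each by
$$\begin{pmatrix}\omega W&2u-\omega W\\2u-\omega W&\omega W\end{pmatrix},$$
with its own $W$, using the laws of Lemma 2 with $A=A_0$. The table stays in $\mathcal P_1$. Moving one $W$ from $0$ to $1$ moves the table by $2\omega$ in total variation. Lemma 4(b) and (5) give $\delta\le e^{-9\ell}$.

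Let $\beta=\omega/(2u)$, so that $0<\log(1/\beta)\le\ell$. Up to an additive constant, one subtable contributes
$$2\omega\big(h_\beta(W)+W\log(1/\beta)\big)$$
to the joint entropy. The two laws of $W$ have the same mean. Hence the prior means $v_0,v_1$ of $I(P)$ differ by
$$D\ge cJ\omega/L^2\ge cm/M.$$
Under either prior, the standard deviation of $I(P)$ is at most $C\sqrt J\,\omega\ell\le CD\ell^3/\sqrt J\le CD/\ell^2$. Lemma 4(a) gives $R_1\ge D/4$.

*Case 2: $km\omega\ge2$.* Put
$$s=\lfloor\min(km\omega,\,k/\ell^4)\rfloor,\qquad w=su.$$
Then $2\le s\le m$ and $w\le\omega$.

*Construction.* Call the first $k_1=\lfloor k/2\rfloor$ columns active. The other $k_0=k-k_1$ columns will correct the row sums. Choose $\lfloor m/s\rfloor$ disjoint bands of $s$ rows. A block is the intersection of a band with an active column. The number $J$ of blocks satisfies $J\ge k/3$ and $1/6\le Jw\le1$.

For each block independently, draw the vector (4) using the laws of Lemma 3, and apply a uniformly random cyclic shift. Write $q_{ij}$ for the coordinate that falls in column $i$ and row $j$. For a row $j$ in a band, set
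$$Z_j=\sum_{i\le k_1}(sq_{ij}-1),\qquad p_{ij}=\begin{cases}wq_{ij},&i\le k_1,\\ u(1-Z_j/k_0),&i>k_1.\end{cases}$$
In the other rows set $p_{ij}=u$.

Every row sums to $1/m$. The $Z_j$ sum to zero over each band, so every column sums to $1/k$. The array is therefore in $\mathcal P_1$ if $Z_j\le k_0$ for all $j$. When this fails, we use the uniform table instead.

*Distance between the sample laws.* Let each $W$ have either of the two laws. Because of the random shifts, the summands of $Z_j$ have mean zero. They are independent, are at most $s$ in absolute value, and have variance at most $s$. Bernstein's inequality (A4) shows that the event $\Omega=\{\max_jZ_j\le k/4\}$ satisfies
$$\Pr(\Omega^c)\le me^{-k/(19s)}\le me^{-\ell^4/19}\le e^{-11\ell}.$$

Single out one $W$. Let $\Omega'$ be the event that the array is nonnegative for every value of this $W$ in $[0,1]$. This event depends only on the other random choices. It contains $\Omega$, because changing $W$ changes each $Z_j$ by at most $s\le k/4$.

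On $\Omega'$ the table is affine in $W$. Between $W=0$ and $W=1$, the block changes by at most $2w$ in $\ell_1$ norm, and so do the correcting columns taken together. The total variation change is thus at most $2\omega$. By Lemma 4(b) and (5), changing the law of this $W$ moves the law of the sample by at most $2e^{-11\ell}$. Summing over the variables gives $\delta\le2e^{-9\ell}$.

*Separation of the mutual information.* On $\Omega$,
$$I(P)=\sum_{i,j}p_{ij}\log\frac{p_{ij}}u=w\sum_{\text{blocks}}\big(\log s-H(q)\big)+\Gamma,\tag{6}$$
where $\Gamma$ is the contribution of the correcting columns. We have $x-1\le x\log x\le(x-1)+(x-1)^2$ and $\sum_jZ_j=0$. Hence
$$0\le\Gamma\le\frac u{k_0}\sum_jZ_j^2,$$
and the right side has mean at most $s/k$.

Let $v_t$ be the mean of the first term on the right of (6) under prior $t$. By Lemma 3,
$$D=JwG\ge c\log(1+s/L^2)\ge c\min(1,s/\ell^2)\ge c/\ell^2.$$
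That term has standard deviation at most $\sqrt J\,w\log s\le\ell/\sqrt J\le2/\ell^4$. Also $s/k\le\ell^{-4}\min(1,s/\ell^2)$. Together with the bound on $\Pr(\Omega^c)$, this gives $\epsilon_t\le CD/\ell^2$. Lemma 4(a) now gives
$$R_1\ge D/4\ge c\log(1+s/L^2).$$

If $km\omega\le k/\ell^4$, then $s/L^2\ge cm/M$. Otherwise $s/L^2\ge ck/\ell^6\ge ck^{2/5}$, while $m/M\le4k$. In both cases the lemma follows. ∎

### 3.3 Algorithm

The following procedure estimates the entropy of a distribution $p$ on at most $km$ symbols with $\max_xp_x\le B/k$. It is used when $r\ge r_0$, where $r_0\ge100$ is a sufficiently large constant depending on $B$. Write $(N)_j=N(N-1)\cdots(N-j+1)$, and let $\gamma$ be Euler's constant.

1. Put $n_0=\lfloor n/5\rfloor$. Set aside $n_0$ observations $S_1,\dots,S_{n_0}$. Take two further subsamples with independent Poisson$(n_0)$ sizes, and let $N_x$ and $N'_x$ be their symbol counts. If either size exceeds $2n_0$, return $\log k$.
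2. If $n\le k\ell$, put $\Delta=Bn/k$ and call every symbol light. Otherwise put $\Delta=32\ell$, and call $x$ light if $N'_x\le\Delta/2$ and heavy if not.
3. Put $L=\lfloor r/100\rfloor$, take the coefficients $a_j$ of Lemma 1, and put $\zeta=km\Delta/(n_0L^2)$.
4. Estimate $\log(1/p_x)$ by
$$\xi_x=\begin{cases}U_x=\log(n_0/\Delta)+\sum_{j<L}a_j(N_x)_j\Delta^{-j},&x\text{ light},\\[2pt] V_x=\log n_0+\gamma-\sum_{i=1}^{N_x}1/i,&x\text{ heavy}.\end{cases}$$
5. Compute $\tilde H=n_0^{-1}\sum_{t\le n_0}\xi_{S_t}$. Return the point of $[\log(k/B),\log(km)]$ nearest to $\tilde H+\zeta/2$.

The gain for sparse samples comes from step 2. The bound on $p_x$ allows approximation on an interval of length of order $1/k$, which can be much shorter than the usual $\log n/n$.

### 3.4 Error of the estimate

Put $\rho=\min(1,m/M)+\log m/\sqrt n$.

**Lemma 7.** *For distributions on at most $km$ symbols with $\max_xp_x\le B/k$, entropy can be estimated with root mean square error at most $\frac12\log(1+m/M)+C_B\rho$.*

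*Proof.* The entropy lies in the interval of step 5, whose length is $\log(Bm)$.

Suppose $r<r_0$. Either $n\le k\ell$ and $M=r^2$, or $\Lambda<2$ and $\ell<2r_0$. In both cases $M\le C_B$, and the midpoint of the interval has the required error.

Now let $r\ge r_0$. By (3), $k\le n^2$, so $\ell\le3\log n$. We also have $\Delta\le C_B\ell$ and $\zeta\le C_Bm/M$, and $\Delta\le n_0$ when $r_0$ is large. The exceptional event in step 1 has probability at most $2e^{-n_0/3}$ and adds at most $C_B\log m/\sqrt n$ to the error. We may therefore treat all the $N_x,N'_x$ as independent Poisson variables with means $\mu_x=n_0p_x$. Symbols of probability zero are omitted.

Put $\eta_x=\log(1/p_x)-\xi_x$. Then
$$H(p)-\tilde H=\Big(H(p)-\frac1{n_0}\sum_t\log\frac1{p_{S_t}}\Big)+\frac1{n_0}\sum_t\eta_{S_t}.\tag{7}$$
The variable $\log(1/p_{S_1})$ is at least $\log(k/B)$. It exceeds $\log(km)+y$ with probability at most $e^{-y}$. So the first term of (7), which has mean zero, has variance at most $C_B\log^2m/n$.

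The second term has mean $\sum_xp_x\mathbb E\eta_x$. By conditioning on the independent variables $\eta_x$, its variance is at most
$$\frac1{n_0}\sum_xp_x(1+\mu_x)\,\mathbb E\eta_x^2.\tag{8}$$
For a Poisson variable $N$ of mean $\mu$,
$$\mathbb E(N)_j^2=\sum_i\binom ji^2i!\,\mu^{2j-i}\le\mu^j(\mu+j)^j.$$
Lemma 1 therefore gives
$$\Big\|\sum_{j<L}a_j(N)_j\Delta^{-j}\Big\|_2\le6^L\max\Big(1,\frac{\mu+L}\Delta\Big)^L.\tag{9}$$

The classification of $x$ is independent of $N_x$. We split the mean and the sum in (8) into four parts. Only the first occurs when $n\le k\ell$.

*(i) Light, with $\mu_x\le\Delta$.* Here $\mathbb EU_x=\log(n_0/\Delta)+Q(\mu_x/\Delta)$, so
$$0\le\log(1/p_x)-\mathbb EU_x\le g\big(\zeta/(kmp_x)\big).$$
By Jensen's inequality, the total contribution to the mean lies in $[0,g(\zeta)]$.

Since $1+L/\Delta\le e^\Lambda$, the bound (9) is at most $e^{3\Lambda L}\le n^{0.09}$. Thus $\|\log(1/p_x)-U_x\|_2\le\log(\Delta/\mu_x)+n^{0.09}$. Moreover,
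$$\sum_{\mu_x\le\Delta}p_x\Big(1+\log^2\frac\Delta{\mu_x}\Big)\le C\min\Big(\ell^2,\frac{km\Delta}{n_0}\Big)\le C\ell^2\min(1,\zeta).$$
The bound by $\ell^2$ uses $\Delta/\mu_x\le1/p_x$ and the tail bound after (7). The other uses $z(1+\log^2z)\le2$ on $(0,1]$. The contribution to (8) is therefore at most
$$C_B\ell^3n^{-0.82}\min(1,\zeta)\le C_Bn^{-1/2}\min(1,\zeta)\le C_B\rho^2.$$

*(ii) Heavy, with $\mu_x\ge\Delta/16$.* Differentiation in $\mu$ gives
$$\mathbb E\sum_{i\le N}\frac1i=\int_0^\mu\frac{1-e^{-t}}t\,dt=\log\mu+\gamma+\int_\mu^\infty\frac{e^{-t}}t\,dt.$$
So the bias of $V_x$ is at most $e^{-\mu_x}\le1/n$ in absolute value. By (A4), its variance is at most $\mu_x\mathbb E(N_x+1)^{-2}\le2/\mu_x$. This part contributes at most $C/n$ in absolute value to the mean and to (8).

*(iii) Heavy, with $z=\mu_x/\Delta<1/16$.* This classification has probability at most $(2ez)^{\Delta/2}\le Cze^{-\Delta/2}$. Also $\|\log(1/p_x)-V_x\|_2\le C(\Delta+\log(1/z))$. The contribution to $(1+\mu_x)\mathbb E\eta_x^2$ is at most $C\Delta^3e^{-\Delta/2}\le C/n^2$.

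*(iv) Light, with $\mu_x>\Delta$.* This classification has probability at most $e^{-\mu_x/8}$. By (9),
$$\|\log(1/p_x)-U_x\|_2\le2(12\mu_x/\Delta)^L\le2e^{\mu_x/1000}.$$
The contribution to $(1+\mu_x)\mathbb E\eta_x^2$ is at most $Ce^{-\mu_x/16}\le C/n^2$.

By the Cauchy–Schwarz inequality, parts (iii) and (iv) change the mean by at most $C/n$. Altogether, $H(p)-\tilde H$ has mean in $[-C/n,\ g(\zeta)+C/n]$ and standard deviation at most $C_B\rho$.

If $\zeta\le1$, then $g(\zeta)=\zeta$, and the shift in step 5 centres this range. If $\zeta>1$, we use the shift $g(\zeta)/2$ in place of $\zeta/2$. Projection onto the interval cannot increase the error. The error is thus at most $g(\zeta)/2+C_B\rho$. The lemma follows because $g(\zeta)\le\log(1+m/M)+C_B\min(1,m/M)$. ∎

Lemmas 5, 6 and 7 lead to the main theorem.

**Theorem 2.** *For all $B\ge1$, $n\ge2$ and $2\le m\le k$, with $M$ as in (1),*
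$$c\Big(\log\Big(1+\frac mM\Big)+\frac{\log m}{\sqrt n}\Big)\le R_1\le R_B\le\frac12\log\Big(1+\frac mM\Big)+C_B\Big(\min\Big(1,\frac mM\Big)+\frac{\log m}{\sqrt n}\Big).$$
*In particular, for fixed $B$, the error $R_B$ has the order (2).*

*Proof.* Lemmas 5 and 6 give the lower bound.

For the upper bound, apply Lemma 7 to $H(X,Y)$ and to $H(X)$. Project the second estimate onto $[\log(k/B),\log k]$. Its error is then also at most $\log B$, and hence at most $C_B\rho$.

For $H(Y)$, project the plug-in estimate onto $[\log(m/B),\log m]$. By (A3), its error is at most $C_B(\min(1,m/n)+\log m/\sqrt n)$. From (3) we have $r^2\le9n$, so $M\le9n$ whenever $k\ge\ell$. If $k<\ell$, then $m\le k\le2\log n$, so $m/n\le2/\sqrt n$. In either case this error is at most $C_B\rho$. Combining the three estimates proves the theorem. ∎

*Remark.* The same two bounds hold for estimating the divergence from the uniform law on $km$ symbols, when the likelihood ratio is at most $m\le k$. This class contains $\mathcal P_1$, and Lemma 7 covers it with $B=1$.

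## 4 Results for particular grids

### 4.1 The number of points needed

**Corollary 1.** *Fix $B$, and let $k\to\infty$ with $2\le m\le k$.*

*(a) If $m/\log^2k$ is bounded away from zero, then $R_B\to0$ if and only if $n\log k/(km)\to\infty$.*

*(b) If $m=o(\log^2k)$, then $R_B\to0$ if and only if $n\ge k^{1-o(1/\sqrt m)}\log k$.*

*Proof.* The error does not increase with $n$, and it tends to zero at $n=k^3$. So we may assume $n\le k^3$, which gives $\ell\asymp\log k$. By Theorem 2, $R_B\to0$ if and only if $m/M\to0$. Here we use (3): the condition $m/M\to0$ forces $k\le n^2$, and hence $\log m/\sqrt n\to0$.

If $n>k\ell$, then $M\asymp n\log k/k\gtrsim\log^2k$. If $n\le k\ell$, then
$$M\asymp\frac{\log^2k}{\Lambda^2},\qquad \Lambda=\max\Big(0,\log\frac{k\log k}n\Big)+O(1),\qquad\Lambda\ge1.$$
Both statements follow. ∎

For example, take $m=2$ and $n=k$. The error has order $(\log\log k/\log k)^2$, whereas the usual expression $km/(n\log k)$ has order $1/\log k$.

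### 4.2 A fixed number of rows

When there are few rows, a simpler construction keeps the exact constant.

**Lemma 8.** *For every integer $L\ge1$,*
$$R_1\ge\Big(1-\frac mk\Big)\Big(1-k\Big(\frac{nm}k\Big)^{L+1}\Big)E_L(m)-\sqrt{\frac mk}\,\log m.$$

*Proof.* By (A1), there are two laws on $\Sigma_m$ with equal mixed moments up to degree $L$ whose mean entropies differ by $2E_L(m)$.

Form $\lfloor k/m\rfloor$ groups of $m$ columns. For each group draw an independent vector $q$, and use its $m$ cyclic shifts as the conditional laws of $Y$ in those columns. Give every column mass $1/k$, and leave the remaining columns uniform. The table is in $\mathcal P_1$, and
$$I(P)=\frac mk\sum_{\text{groups}}\big(\log m-H(q)\big).$$
The two prior means differ by at least $2(1-m/k)E_L(m)$. Each standard deviation is at most $\sqrt{m/k}\log m$. Applying Lemma 4(b) to one group at a time, with $w=m/k$, gives $\delta\le k(nm/k)^{L+1}$. Now use Lemma 4(a). ∎

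**Theorem 3.** *Fix $m\ge2$ and $L\ge1$. If $n^L/k^{L-1}\to\infty$ and $n^{L+1}/k^L\to0$, then $R_1\to E_L(m)$.*

*Proof.* Lemma 8 gives the lower bound.

For $P\in\mathcal P_1$, let $q^{(i)}$ be the conditional law of $Y$ in column $i$. Then $I(P)=\log m-k^{-1}\sum_iH(q^{(i)})$. Since $\sum_jq_j=1$, the best approximating polynomial can be written as
$$S(q)=\sum_{j_1,\dots,j_L}\psi(j_1,\dots,j_L)\,q_{j_1}\cdots q_{j_L},$$
with $\psi$ symmetric. Average the kernel
$$k^{L-1}\,\mathbf 1\{X_1=\dots=X_L\}\,\psi(Y_1,\dots,Y_L)$$
over all sets of $L$ observations. The average has mean $k^{-1}\sum_iS(q^{(i)})$, which is within $E_L(m)$ of $\log m-I(P)$.

Two terms sharing $d\ge1$ observations have covariance at most $\|\psi\|_\infty^2k^{d-1}$. The variance of the average is therefore $O(\sum_{d=1}^Lk^{d-1}/n^d)$. This is a geometric sum whose first and last terms tend to zero. ∎

Thus, for fixed $m$, the limiting error is a step function of $\log n/\log k$. By Theorem 1, every step lies above zero.

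### 4.3 The grid with $\log_{10}n$ rows

We return to the number of rows chosen by Jain and Murthy. An estimate is called uniformly consistent if its largest root mean square error over $\mathcal P_B$ tends to zero. The plug-in estimate of $KM1$ is their formula for one orientation, applied to the fixed grid, with $0/0=0$.

**Theorem 4.** *Fix $B$. Let $m=\lceil\log_{10}n\rceil$, $k=k_n\ge m$ and $n\to\infty$.*

*(a) The plug-in estimate of $KM1$ is uniformly consistent if and only if $k\le n/(\log n)^{1-o(1)}$.*

*(b) A uniformly consistent estimate of $KM1$ exists if and only if $k\le n\exp\big((\log n)^{1/2+o(1)}\big)$.*

*(c) If $k=\lceil n\exp((\log n)^b)\rceil$ with $0<b\le1$, the minimax root mean square error for $KM1$ tends to $\max(0,b-\frac12)$.*

*Proof.* On $\mathcal P_B$, the denominator of $KM1$ lies in $[\log(m/B),\log m]$. Hence $|KM1-I/\log m|\le\log B/\log m\to0$. The minimax error for $KM1$ is therefore $R_B/\log m+o(1)$.

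(a) Under the stated condition, $\log(1+km/n)=o(\log m)$. By (A3), all three plug-in entropies have error $o(\log m)$, uniformly. The estimate lies in $[0,1]$, so it is uniformly consistent.

Conversely, take the uniform table, for which $KM1=0$. Let $n_i$ be the column counts. The empirical conditional entropy of $Y$ is at most $\sum_i(n_i/n)\log n_i$. By Jensen's inequality, this has mean at most $\log(1+n/k)$. With (A3) applied to $Y$, the mean of the plug-in estimate is at least
$$1-\frac{\log(1+n/k)}{\log m}-o(1).$$
Consistency thus requires $n/k\ge m^{1-o(1)}$.

(b) By Theorem 2, consistency is possible exactly when $M\ge(\log n)^{1-o(1)}$. This holds if $k\le n$, and it fails if $k>n^2$. For $n<k\le n^2$ we have $M\asymp\log^2n/\Lambda^2$ and $\Lambda=\log(k/n)+O(\log\log n)$. This gives the stated condition.

(c) Here $M\asymp(\log n)^{2-2b}$, so Theorem 2 gives the upper bound. For $b>\frac12$, take $L=\lceil3(\log n)^{1-b}\rceil$ in Lemma 8. Then $k(nm/k)^{L+1}\le n^{-1+o(1)}$, and Theorem 1 gives $E_L(m)=(b-\frac12+o(1))\log m$. ∎

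For uniform data, columns as wide as the largest gap number about $n/\log n$. By part (a), this is the limit of the plug-in formula, up to a factor $(\log n)^{o(1)}$. By part (b), another estimate still works when the columns outnumber the points by more than any power of $\log n$.

## 5 Conclusion and future work

For fixed grids with bounded marginals, the minimax error of estimating mutual information has the order (2) at every sample size. Knowing that the marginals are exactly uniform does not improve this order. The required sample size changes form at about $\log^2k$ rows, and the grid of MIDI lies below that point.

The bounds are worst case and assume no smoothness of the joint distribution. They concern the measure on a grid chosen before sampling, whereas MIDI takes its grid from the data. The constants in the proofs have not been optimized, and the estimate needs the value of $B$. It remains to find an estimate that adapts to $B$, and to decide whether $E_L(m)$ converges when $m,L\to\infty$ with $m/L^2$ tending to a positive constant.

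## Appendix: Results of other authors

**(A1) Duality** (see DeVore and Lorentz 1993; Lepski et al. 1999). Let $f$ be continuous on a compact set $T\subset\mathbb R^d$. Let $\mathcal E$ be its uniform distance from the polynomials of degree at most $L$. There are probability measures $\sigma_0,\sigma_1$ on $T$ that give equal integrals to all these polynomials and satisfy $\int f\,d(\sigma_1-\sigma_0)=2\mathcal E$.

**(A2) Markov's inequality** (see DeVore and Lorentz 1993). On an interval of length $t$, a polynomial $S$ of degree at most $L$ satisfies $\max|S'|\le(2L^2/t)\max|S|$.

**(A3) The plug-in entropy** (Paninski 2003; Jiao et al. 2017). Let $\hat p$ be the empirical law of $n$ independent observations from $p$ on $S\ge2$ symbols. Then
$$0\le H(p)-\mathbb EH(\hat p)\le\log(1+S/n),\qquad \operatorname{Var}H(\hat p)\le C\log^2S/n.$$

**(A4) Concentration** (see Boucheron et al. 2013). Let $Z$ be a sum of independent centred variables, each at most $s$ in absolute value, with total variance at most $v$. Then, for $t>0$,
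$$\Pr(Z>t)\le\exp\Big(-\frac{t^2}{2(v+st/3)}\Big).$$
If $N$ is Poisson with mean $\mu$, then $\Pr(N\le\mu/2)\le e^{-\mu/8}$, and $\Pr(N\ge t)\le e^{-\mu}(e\mu/t)^t$ for $t\ge\mu$. Also $\operatorname{Var}f(N)\le\mu\,\mathbb E(f(N+1)-f(N))^2$.
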